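# Bounding Efficient Reconstruction in Full-Batch DP-SGD: A Sharp Example under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

The reconstruction bound of Hayes, Mahloujifar and Balle shows that $T$ steps of full-batch DP-SGD hide an example among $n$ equally likely candidates once the noise multiplier exceeds about $(T/(2\log n))^{1/2}$. The attack that matches this bound scores every candidate, which is infeasible for large $n$. We ask how far the bound can be improved against polynomial-time adversaries. We construct a network, with one hidden layer of width $h$ and a high-frequency sawtooth activation, on which their threshold is tight for unbounded adversaries. Assuming Learning with Errors (LWE), the threshold for efficient adversaries on this network, in the worst case over candidate sets, is $(1+o(1))(T/(4h\log n))^{1/4}$. This holds in input dimension $d$ when $d^{\Omega(1)}\le\log n=o(d)$ and $hT\ge d^{\Omega(1)}\log n$. The gain, a factor $(hT/\log n)^{1/4}$, is optimal including its constant among models whose dense first layer of width $h$ receives the whole clipping norm: one efficient attack reaches the new threshold on all of them.

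## 1 Introduction

Large privacy budgets are often defended on the grounds that they still prevent training data reconstruction. Balle et al. (2022) formalized this argument by comparing an attack's success with the probability $\kappa$ of guessing the target blindly. Hayes et al. (2023) then gave a bound tailored to DP-SGD. With full batches and noise multiplier $\sigma$, it says roughly that reconstruction fails as long as $T/(2\sigma^2)<\log(1/\kappa)$. They also gave a prior-aware attack that comes close to the bound in experiments.

That attack computes $T$ gradients for each of the $1/\kappa$ candidates. Its cost is therefore exponential in the very quantity that justifies a large budget. Hayes et al. report that gradient inversion, which avoids the enumeration, needs a considerably larger budget to succeed. This could mean that better efficient attacks remain to be found. It could also mean that the bound overstates what a feasible attack can do. Later reconstruction bounds apply to unbounded adversaries and do not separate these possibilities (see Appendix A).

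We keep the strong threat model in which the adversary sees every gradient and knows all training points except one. We study three questions. 1) Can the prior-aware attack always be replaced by an efficient one? 2) If not, how much less noise suffices against efficient attacks? 3) Does the answer depend on quantities that privacy accounting ignores, such as the width of the model?

We prove the following for full-batch DP-SGD, in the regime where $\sigma\sqrt h$ is at least polylogarithmic in the input dimension $d$.

- **A computational bound.** Under LWE, on a sawtooth network, efficient attacks fail when $T/(4h\sigma^4)$ is below $\log(1/\kappa)$ by a constant factor. This holds for every prior on bounded integer inputs with $\log(1/\kappa)\ge d^{\Omega(1)}$. It covers exact match and, with a small slack in the error threshold, mean squared error (Corollary 4). The prior-aware attack still reaches the original threshold on this network (Proposition 7).
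- **A matching attack.** For $1\ll\log n\ll d$, there is a prior on $n$ points on which one efficient attack reaches the new threshold. It works against every model whose dense first layer receives the whole clipping norm (Theorem 6).
- **A sharp threshold for uniform inputs.** Under LWE, efficient partial reconstruction of a uniform binary input to the sawtooth network becomes possible at $T/(h\sigma^4)=d$ (Theorem 9).

## 2 Efficient Reconstruction in DP-SGD

We first recall the algorithm and the known bound, and then explain where running time enters.

**DP-SGD and the informed adversary.** Inputs lie in
$$\mathcal Z=\{z\in\mathbb Z^d: z_1=1,\ \|z\|_\infty\le P\}.$$
This models quantized data, with the first coordinate supplying a bias. Write $\bar z=z/\|z\|$. The training set is $D_-\cup\{z\}$, where $D_-$ is known and the target $z$ is drawn from a prior $\pi$. The target's label is known, and we take it to be $+1$. For $t=1,\dots,T$, DP-SGD computes
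$$g_t=\sum_{x\in D_-\cup\{z\}}\mathrm{clip}_C(\nabla\ell(\theta_t,x))+\mathcal N(0,C^2\sigma^2I),\qquad \theta_{t+1}=\theta_t-\alpha g_t,$$
where $\mathrm{clip}_C(v)=v/\max\{1,\|v\|/C\}$. The adversary sees the transcript $(\theta_1,g_1,\dots,g_T)$. We write $\bar g_t$ for $g_t$ with the known gradients subtracted.

**Reconstruction robustness.** Given an error function $\rho$, a guess $\hat z$ succeeds if $\rho(z,\hat z)\le\eta$. The baseline is $\kappa_{\pi,\rho}(\eta)=\sup_{\hat z}\mathbb P_{z\sim\pi}[\rho(z,\hat z)\le\eta]$. The blow-up function is $\mathcal B_\kappa(\mu,\nu)=\sup\{\mu(E):\nu(E)\le\kappa\}$. At baseline $\kappa$, Hayes et al. (2023) bound the success of every attack by
$$\mathcal B_\kappa\big(\mathcal N(\mathbf 1,\sigma^2I_T),\mathcal N(0,\sigma^2I_T)\big)=\Phi\big(\Phi^{-1}(\kappa)+\sqrt T/\sigma\big).\tag{1}$$
The closed form appears in Kaissis et al. (2023).

### 2.1 Comparing exhaustive and efficient attacks

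**Exhaustive reconstruction.** The prior-aware attack returns the candidate $x$ with the largest score $\sum_t\langle\mathrm{clip}_C(\nabla\ell(\theta_t,x)),\bar g_t\rangle$.

**Reconstruction from a dense first layer.** For arbitrary losses, hardness is easy to arrange by passing the input through a one-way function. We therefore consider models with a trainable *dense first layer*, meaning a parameter block $W\in\mathbb R^{h\times d}$ that enters the loss only through $Wz$. By the chain rule, the $W$-block of the target's clipped gradient is
$$C\,\delta_t\bar z^\top,\qquad \delta_t\in\mathbb R^h,\quad\|\delta_t\|\le1.\tag{2}$$
We call $\varphi=\frac1T\sum_t\|\delta_t\|^2$ the *first-layer share*.

Without noise, any nonzero row of (2) reveals $z$ (Phong et al., 2018). With noise, the adversary must combine many rows. The best weights for doing so are the entries of $\delta_t$, which themselves depend on $z$. Exhaustive search resolves this circularity by trying every candidate. Our problem is to determine how much an efficient adversary can be forced to lose.

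## 3 Bounding Efficient Reconstruction

We now describe the example, state the improved bound, and give an attack that meets it.

### 3.1 Threat model and network

Limits are taken as $d\to\infty$, and logarithms are natural. The quantities $h,T,P,|D_-|$, and all real hyperparameters and their reciprocals, are at most $d^{O(1)}$. *Efficient* means computable by randomized circuits of polynomial size. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(d^{-N})$ for every $N$. As usual for continuous versions of LWE, we write real arithmetic as exact, with polynomially many bits of precision understood. Throughout, $\beta\in(0,1)$ is a constant and
$$m=hT,\qquad \lambda=\frac1{\sigma\sqrt h},\qquad \tilde\lambda=\frac{\lambda}{\sqrt{1-\log^{-2}d}}.$$

We use the standard decision form of LWE with polynomial modulus (Regev, 2009).

**Assumption 1 (LWE).** *Let $m$ and a prime $Q$ be polynomially bounded in $k$. Let $B\in\mathbb Z_Q^{m\times k}$ and $r\in\mathbb Z_Q^k$ be uniform. Let $e$ have independent $\mathcal N(0,k)$ entries rounded to integers. Then circuits of size polynomial in $k$ distinguish $(B,Br+e)$ from uniform with advantage negligible in $k$.*

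**The sawtooth network.** Let $\mathrm{saw}(u)$ be the distance from $u$ to the nearest integer. Its derivative is the square wave $\psi$, which has period one and equals $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. The network is
$$f_W(z)=\frac14-\frac1h\sum_{j=1}^h\mathrm{saw}(\omega\langle w_j,z\rangle).$$
We train $W$ on the logistic loss, starting from independent $\mathcal N(0,s_0^2)$ entries. All results about this network assume
$$\sigma\sqrt h\ge\log^4d,\qquad \omega\ge\max\Big\{3C\sqrt h,\ \frac{\log d}{s_0},\ \frac{\log^2d}{\alpha C\sigma}\Big\}.\tag{3}$$
For any values of the other hyperparameters, a polynomial frequency $\omega$ satisfies the second condition.

Since $|f_W|\le\frac14$, the target's gradient has norm $\omega\|z\|/(\sqrt h(1+e^{f_W(z)}))\ge C$. It is always clipped, so $\varphi=1$, and row $j$ of the clipped gradient is
$$\frac C{\sqrt h}\,\psi(\omega\langle w_j,z\rangle)\,\bar z.\tag{4}$$

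**Error functions.** A computational bound must restrict $\rho$. Otherwise the guess could be the transcript itself, and $\rho$ could perform the exhaustive search.

**Definition 2.** *An error function $\rho$ is* checkable *if every target has a guess of error zero and*
$$\rho(z,\hat z)=\mathbb E_\xi\,\chi(\xi,\mathrm{sk}(\xi,z),\hat z).$$
*Here $\xi$ is a random string of polynomial length, the sketch $\mathrm{sk}(\xi,z)$ has $O(\log d)$ bits, and $\chi$ is efficient with values in $[0,2]$.*

Sampling one coordinate shows that the fraction of wrong pixels is checkable, as is mean squared error normalized to $[0,1]$. Comparing one random parity shows the same for exact match. It also covers exact recovery of any attribute of $z$ with a polynomial-length description.

### 3.2 Computational reconstruction robustness

The new bound is again a blow-up function. The pair of distributions is now
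$$\mu_\pm=\big(\tfrac12\mathcal N(\tilde\lambda,1)+\tfrac12\mathcal N(-\tilde\lambda,1)\big)^{\otimes m},\qquad \nu=\mathcal N(0,I_m).$$

**Theorem 3.** *Assume LWE and (3), and fix constants $c,\tau>0$. For every prior $\pi$ on $\mathcal Z$, every checkable $\rho$ and every $\eta\ge0$, an efficient attack on the sawtooth network succeeds with probability at most*
$$\mathcal B_{\kappa'}(\mu_\pm,\nu)+\mathrm{negl},\qquad \kappa'=e^{d^c}\,\kappa_{\pi,\rho}(\eta+\tau).$$

For exact match, take $\eta=0$ and $\tau=\frac12$, so that $\tau$ has no effect. Some inflation of the baseline is needed because priors of polynomial size can be enumerated.

**Corollary 4.** *In the setting of Theorem 3, let $\kappa=\kappa_{\pi,\rho}(\eta+\tau)$ and suppose $\log(1/\kappa)\ge d^{\Omega(1)}$. Every efficient attack has negligible success probability if*
$$\frac T{4h\sigma^4}\le(1-\beta)\log\frac1\kappa.$$

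The proof shows that an efficient adversary does no better than if the signs in (4) were secret coin flips. This does not follow directly from the hardness of learning periodic neurons, because each sign multiplies the secret that generates it. The rows do leak $z$, and a sharp constant requires a reduction that preserves this leak.

Our reduction therefore takes the noisy rows first and generates the weights afterwards. Given a row whose projection on $\bar z$ is $y$, the neuron's phase $u$ must have density $1+\psi(u)\tanh(\tilde\lambda y)$. We approximate this density, for all relevant $y$ at once, by the law of a random affine function of $y$. Affine functions of the secret can be inserted into LWE samples without knowing the secret. All proofs are in Appendix B.

**Remark 5.** Membership inference is no harder on this network than (1) predicts. The normalized score of a given candidate is $\mathcal N(0,1)$ on $D_-$ and $\mathcal N(\sqrt T/\sigma,1)$ once that candidate is added, and it is efficiently computable. Theorem 3 is therefore not a consequence of a stronger computational DP guarantee.

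### 3.3 Lower bound via a Gram matrix attack

The attack avoids estimating $\delta_t$ from the weights. Instead, it uses coordinates of the target that are already known to estimate $\delta_t$ from the gradients. We split the coordinates into stages $0,\dots,K-1$, with stage $0$ fixed. Each later stage stores a word of an error-correcting code, written in blocks that each hold one of several orthogonal sign patterns.

> **Algorithm 1: Gram matrix attack**
>
> 1. Stack the first-layer blocks of $\bar g_t/(C\sigma)$ into $X\in\mathbb R^{m\times d}$.
> 2. For $i=1,\dots,K-1$:
>    - Let $p$ contain the recovered stages $0,\dots,i-1$, and zeros elsewhere.
>    - In each block of stage $i$, choose the pattern $v$ that maximizes $\langle Xv,Xp\rangle$.
>    - Correct stage $i$ using its code.
> 3. Return the recovered vector.

**Theorem 6.** *Let $n\to\infty$ with $\log n=o(d)$, and let $\sigma\sqrt h\to\infty$. There is a set of $n$ points in $\mathcal Z\cap\{\pm1\}^d$, depending only on $n,d,\beta$, for which Algorithm 1 runs in polynomial time and has the following property. For every model with a dense first layer of width $h$, and uniformly over targets in the set,*
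$$\mathbb P\Big[\hat z\ne z\ \text{ and }\ \varphi^2\,\frac T{4h\sigma^4}\ge(1+\beta)\log n\Big]\to0.$$

This theorem is unconditional, and the remaining layers of the model are arbitrary. For $\varphi=1$ it shows that the constant $4$ in Corollary 4 is optimal.

## 4 Evaluating the Gap

We now compare the two thresholds and examine how the prior and the hyperparameters affect them.

### 4.1 Attacks and bounds on the same network

The sawtooth network offers no extra protection against exhaustive search.

**Proposition 7.** *Assume (3), and let $\pi$ be uniform on any $n\to\infty$ points of $\mathcal Z$. If $T/(2\sigma^2)\ge(1+\beta)\log n$, the prior-aware attack on the sawtooth network recovers the target with probability $1-o(1)$.*

Define
$$\sigma_{\rm all}=\Big(\frac T{2\log n}\Big)^{1/2},\qquad \sigma_{\rm eff}=\Big(\frac T{4h\log n}\Big)^{1/4},\qquad\text{so that}\quad \frac{\sigma_{\rm all}}{\sigma_{\rm eff}}=\Big(\frac{hT}{\log n}\Big)^{1/4}.$$
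Combining (1), Corollary 4, Theorem 6 and Proposition 7 gives the following.

**Corollary 8.** *Assume LWE and (3). Let $d^{\Omega(1)}\le\log n=o(d)$ and $hT\ge d^{\Omega(1)}\log n$. Consider exact reconstruction on the sawtooth network, with a uniform prior on $n$ points.*

1. *If $\sigma\ge(1+\beta)\sigma_{\rm all}$, every attack succeeds with probability $o(1)$.*
2. *If $(1+\beta)\sigma_{\rm eff}\le\sigma\le(1-\beta)\sigma_{\rm all}$, then for every such prior the prior-aware attack succeeds with probability $1-o(1)$, while every efficient attack has negligible success.*
3. *If $\sigma\le(1-\beta)\sigma_{\rm eff}$, then for some such prior an efficient attack succeeds with probability $1-o(1)$.*

Here $\sigma_{\rm eff}\sqrt h\ge d^{\Omega(1)}$, so all three ranges are compatible with (3).

### 4.2 Effect of the prior

The prior in Theorem 6 is designed to help the attacker. We can also locate the threshold when the attacker has no side knowledge about a binary input.

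**Theorem 9.** *Let $\pi$ be uniform on $\mathcal Z\cap\{\pm1\}^d$, and let $\rho$ be the fraction of wrong coordinates. Put $\vartheta=\sqrt{T/(h\sigma^4d)}$.*

1. *Assume LWE and (3). If $\vartheta\le1-\beta$, then for every constant $\eta<\frac12$, every efficient attack on the sawtooth network succeeds with probability $o(1)$.*
2. *Suppose $\vartheta\ge1+\beta$ and $\sigma\sqrt h\to\infty$. There are a constant $\eta<\frac12$ and an efficient attack that succeeds with probability at least $\frac12-o(1)$ on every model with a dense first layer of width $h$ and $\varphi=1$.*

The attack rounds the top eigenvector of $X^\top X$. The probability $\frac12$ comes from guessing its sign. In terms of the budget $T/(2\sigma^2)$, exhaustive search recovers the whole input at about $d\log2$. Efficient attacks on the sawtooth network need $\frac12\sqrt{hTd}$ to recover even 51% of its bits.

### 4.3 Effect of width and number of steps

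Hayes et al. observe that width barely changes the success of their attack, which agrees with Proposition 7. Efficient attacks on the sawtooth network behave differently. Fixing $T/\sigma^2$ fixes the whole privacy trade-off curve, yet
$$\frac T{4h\sigma^4}=\frac1{hT}\Big(\frac T{2\sigma^2}\Big)^2$$
still decreases with both $h$ and $T$. At fixed width and prior size, the noise required grows as $T^{1/4}$ instead of $T^{1/2}$. For large $T$, a single neuron already exhibits the gap.

## 5 Conclusion

Under LWE, the prior-aware attack cannot be made efficient in general, even for a network whose noiseless gradient displays the input. On that network, the noise required by (1) can be reduced against efficient adversaries by a factor $(hT/\log n)^{1/4}$ in the regime of Corollary 8. No model with a dense first layer of the same width and $\varphi=1$ allows a larger reduction for all priors.

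The example relies on a high-frequency activation, and we make no claim that it learns well. Our hardness results do not justify lowering the noise for standard architectures. Finding the efficient threshold for those architectures, and for subsampled DP-SGD, remains open.

## A Discussion of related work

**Reconstruction bounds.** Kaissis et al. (2023) and Swanberg et al. (2025) develop bounds from hypothesis testing, and Bourne and Allison (2026) use mutual information. These bounds hold for unbounded adversaries. By Proposition 7, no bound of that kind can rule out reconstruction in the middle range of Corollary 8.

Cairney-Leeming et al. (2026) locate the transition for private linear regression at a zero-concentrated DP budget of order $d$, using an efficient attack. Theorem 9 shows that, under LWE, the efficient transition for a one-hidden-layer network can be polynomially higher. Ghazi et al. (2023) separate computational from statistical DP, which is a different phenomenon by Remark 5. We know of no earlier sharp computational threshold for an informed adversary against DP-SGD.

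**Gradient inversion.** Wang et al. (2023) give a tensor attack on two-layer networks. Liu et al. (2024) analyze it under noise and compare it with statistical lower bounds. Our lower bound applies where reconstruction is statistically possible.

**Techniques.** Song et al. (2021) proved hardness of learning periodic neurons, building on Bruna et al. (2021). Passing between uniform samples on a torus and Gaussian samples follows Gupte et al. (2022). The games in Proposition 13 follow the leakage-resilience proof of Goldwasser et al. (2010). Inserting a linear function of the secret by shifting an LWE sample comes from Applebaum et al. (2009). The additional step here is Lemma 11, which lets these tools reproduce the joint law of the weights and the noisy gradients.

Theorem 6 uses orthogonal signalling, concatenation (Forney, 1966) and the reuse of decoded data as pilots (see Li and Collins, 2007). The spectral threshold for rows with secret signs is known, and our second-moment argument for it is standard (Banks et al., 2018; Montanari and Wu, 2024). The new content of Theorem 9 is that efficient attacks cannot cross this threshold even when they see the weights that determine the signs.

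## B Proofs

Let $\mathbb T=\mathbb R/\mathbb Z$ and write $z=(1,z')$. Distances between distributions are in total variation. Since $z$ is an integer vector, $\langle a,z\rangle\in\mathbb T$ is well defined for $a\in\mathbb T^d$. In Fourier expansions, $\pi$ denotes the usual constant.

### B.1 Proof of Theorem 3

In the *row experiment*, we draw $z\sim\pi$ and then, independently for $j=1,\dots,m$,
$$a_j\sim\mathrm{Unif}(\mathbb T^d),\qquad Y_j=\tilde\lambda\,\psi(\langle a_j,z\rangle)\,\bar z+\mathcal N(0,I_d).$$
We identify $j$ with a pair consisting of a step and a neuron.

**Lemma 10.** *There is an efficient randomized map $\mathrm{Lift}$ such that, for every $z$, $\mathrm{Lift}(a,Y)$ is within negligible distance of the DP-SGD transcript. In its output, the rows of $\omega W_1,\dots,\omega W_T$ equal $a_1,\dots,a_m$ modulo one.*

*Proof.* Put $\tilde\sigma=\sigma\sqrt{1-\log^{-2}d}$. Write the noise at step $t$ as $C\tilde\sigma N_t+(C\sigma/\log d)N_t'$, with independent standard Gaussian matrices $N_t,N_t'$. Let $Y^{(t)}$ be $N_t$ plus the target's clipped gradient divided by $C\tilde\sigma$. By (4), its rows have the form required in the row experiment, with $a$ given by $\omega W_t$ modulo one.

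Let $g_t^-$ be the sum of the known clipped gradients. Given $W_1,Y^{(1)},\dots,W_t,Y^{(t)}$, the entries of $\omega W_{t+1}$ are independent Gaussians with means
$$\omega\big(W_t-\alpha g_t^--\alpha C\tilde\sigma Y^{(t)}\big)$$
and standard deviation $\omega\alpha C\sigma/\log d\ge\log d$. These parameters can be computed without $z$. The entries of $\omega W_1$ also have standard deviation at least $\log d$.

Generate each entry of $\omega W_1,\dots,\omega W_T$ in two steps. First draw its fractional part. Then draw its integer part from the conditional law, a one-dimensional discrete Gaussian that can be sampled efficiently. By Poisson summation, the fractional part of a Gaussian with standard deviation $s\ge1$ has density within $3e^{-2\pi^2s^2}$ of one. Replacing all $md$ fractional parts by fresh uniform variables therefore changes the process negligibly.

In the modified process, the fractional parts and the $Y^{(t)}$ are exactly the row experiment, and they can be drawn in advance. The map $\mathrm{Lift}$ draws the integer parts in order, draws $W_{T+1}$, and sets $g_t=(W_t-W_{t+1})/\alpha$. ∎

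Next we reverse the order in which $a$ and $Y$ are drawn. Put $y_j=\langle Y_j,\bar z\rangle$. Because $z_1=1$, replacing the first coordinate of $a_j$ by the phase $u_j=\langle a_j,z\rangle$ is a measure-preserving bijection of $\mathbb T^d$. Given $(z,Y)$, Bayes' rule shows that the $a_j$ are independent and that their last $d-1$ coordinates are uniform. Moreover, $u_j$ is independent of those coordinates, with density
$$\frac{e^{\tilde\lambda\psi(u)y_j}}{\cosh(\tilde\lambda y_j)}=1+\psi(u)\tanh(\tilde\lambda y_j).\tag{5}$$

**Lemma 11.** *Let $2\le K\le d^{O(1)}$ be an integer. For large $d$ there is an efficiently samplable pair $(v,s)\in\mathbb R\times\mathbb T$ with two properties.*

1. *Given $v$, the variable $s$ has an $O(K)$-Lipschitz density.*
2. *Let $p_y$ be the density of $s+vy$ modulo one. For $y\sim\frac12\mathcal N(\tilde\lambda,1)+\frac12\mathcal N(-\tilde\lambda,1)$,*
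$$\mathbb E_y\int_{\mathbb T}\big|p_y(u)-1-\psi(u)\tanh(\tilde\lambda y)\big|\,du=O(K^{-1/2}).$$

*Proof.* Let $\Delta=\log d$. In $L^2(\mathbb T)$ and $L^2[-\Delta,\Delta]$ respectively, expand
$$\psi(u)=\sum_{k\ge1}F_k\sin(2\pi ku),\qquad \tanh(\tilde\lambda y)=\sum_{l\ge1}G_l\sin(\pi ly/\Delta).$$
We have $|F_k|\le4/(\pi k)$, and integration by parts gives $|G_l|\le4\tilde\lambda\Delta/(\pi l)$. By (3),
$$\sum_{k,l\le K}|F_kG_l|=O(\tilde\lambda\Delta\log^2K)=O(1/\log d),$$
which is at most one for large $d$.

Choose each triple $(k,l,\varsigma)$, with $k,l\le K$ and $\varsigma=\pm1$, with probability $|F_kG_l|/2$. For that triple, set $v=\varsigma l/(2k\Delta)$ and draw $s$ with density
$$1+\varsigma\,\mathrm{sgn}(F_kG_l)\cos(2\pi ks).$$
With the remaining probability, set $v=0$ and draw $s$ uniformly. Each component density is $2\pi K$-Lipschitz, which proves the first property.

Summing over the components gives
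$$p_y(u)=1+\sum_{k,l\le K}\frac{F_kG_l}2\Big[\cos\Big(2\pi ku-\frac{\pi ly}\Delta\Big)-\cos\Big(2\pi ku+\frac{\pi ly}\Delta\Big)\Big]=1+\psi_K(u)\,\phi_K(y),$$
where $\psi_K$ and $\phi_K$ are the two series truncated at $K$. By Parseval's identity, $\|\psi_K\|_2\le1$ and $\|\psi_K-\psi\|_2=O(K^{-1/2})$. Hence the integral in the second property is at most
$$|\phi_K(y)-\tanh(\tilde\lambda y)|+O(K^{-1/2}).$$
The density of $y$ is at most one. By Cauchy–Schwarz and Parseval, the first term contributes at most $(\Delta\sum_{l>K}G_l^2)^{1/2}=O(K^{-1/2})$ on $|y|\le\Delta$. The event $|y|>\Delta$ has negligible probability, and the integral never exceeds two. ∎

For a prime $Q$, $A\in\mathbb Z_Q^{m\times(d-1)}$ and $b\in\mathbb Z_Q^m$, let $\mathrm{Sim}(Y,\|z\|,A,b)$ output
$$a_j=\Big(s_j-\frac{b_j}Q,\ \frac{A_j+U_j}Q\Big)+\frac{v_jY_j}{\|z\|}\pmod1,\qquad j=1,\dots,m.$$
Here the $(v_j,s_j)$ are independent samples from Lemma 11, and the $U_j$ are independent and uniform on $[0,1)^{d-1}$.

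**Lemma 12.** *The map $\mathrm{Sim}$ has the following properties.*

1. *Changing each $b_j$ by an integer of magnitude at most $b_0$ changes the output law by $O(mKb_0/Q)$.*
2. *Let $(z,Y)$ come from the row experiment, let $A$ be independent and uniform, and let $b=Az'$. Then $(z,Y,\mathrm{Sim}(Y,\|z\|,A,b))$ is within $O(mK^{-1/2}+mKdP/Q)$ of the row experiment.*

*Proof.* By Lemma 11, conditionally on all other variables, shifting $s_j$ by $x$ changes its law by $O(K|x|)$. This proves the first claim.

For the second, the phase of $a_j$ is
$$\langle a_j,z\rangle=s_j+v_jy_j+\langle U_j,z'\rangle/Q\pmod1.$$
The last term has magnitude at most $dP/Q$. Removing it by a shift of $s_j$ costs $O(KdP/Q)$ per row. The last $d-1$ coordinates of $a_j$ are uniform and independent of $(z,Y,v_j,s_j)$. After the shift, given $(z,Y)$, the phase is therefore independent of these coordinates and has density $p_{y_j}$. Lemma 11 compares this density with (5) at an expected cost of $O(K^{-1/2})$ per row. ∎

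Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^{m\times d}$. Given $z$, the density of $Y$ with respect to $\Gamma$ is
$$L_z(Y)=\prod_{j=1}^me^{-\tilde\lambda^2/2}\cosh(\tilde\lambda y_j).$$
The next result says that the weights do not help an efficient attack as long as $Y$ leaves enough uncertainty about $z$.

**Proposition 13.** *Assume LWE and (3). Let $\rho$ be checkable and fix $c,\tau>0$. Suppose $\Lambda\max_x\pi(x)\le e^{-d^c}$, and let $\mathcal G=\{L_z(Y)\le\Lambda\}$. Every efficient attack $R$ succeeds with probability at most*
$$\mathbb P[\mathcal G^{\mathsf c}]+\sup_{R'}\mathbb P\big[\mathcal G,\ \rho(z,R'(Y,\|z\|))\le\eta+\tau\big]+\mathrm{negl},$$
*where the supremum is over all randomized estimators.*

*Proof.* Fix a positive integer $N$. Set
$$k=\lceil d^{c/2}\rceil,\qquad K=m^2d^{2N},\qquad Q_0=mKPkd^{N+1},$$
and choose a prime $Q\in[Q_0,2Q_0]$. All of these are polynomial in $k$.

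The reduction must recognize success from little information about $z$. Draw independent $\xi_1,\dots,\xi_k$ as in Definition 2, and form the hint $H=(\xi_i,\mathrm{sk}(\xi_i,z))_{i\le k}$. A checker *accepts* $\hat z$ if the average of the corresponding $k$ values of $\chi$ is at most $\eta+\tau/2$. The attack never sees $H$. By Hoeffding's inequality, this average is within $\tau/2$ of $\rho(z,\hat z)$ except with negligible probability.

We consider five games. Each draws $(z,Y,H)$ as above, chooses $(A,b)$, and computes
$$\hat z=R\big(\mathrm{Lift}(\mathrm{Sim}(Y,\|z\|,A,b),Y)\big).$$
Let $p_i$ be the probability in game $i$ that $\mathcal G$ holds and the checker accepts. In the table, $B\in\mathbb Z_Q^{m\times k}$, $S\in\mathbb Z_Q^{k\times(d-1)}$ and $r\in\mathbb Z_Q^k$ are uniform. The entries of $E$ and $e$ are LWE errors. All of these variables are drawn independently.

| Game | $A$ | $b$ |
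|---|---|---|
| 0 | uniform | $Az'$ |
| 1 | $BS+E$ | $Az'$ |
| 2 | $BS+E$ | $BSz'+e$ |
| 3 | $BS+E$ | $Br+e$ |
| 4 | $BS+E$ | uniform |

By Lemmas 10 and 12, the real success probability is at most $\mathbb P[\mathcal G^{\mathsf c}]+p_0+O(d^{-N})$.

*Games 0 and 1.* Applying LWE one column at a time shows that $BS+E$ is indistinguishable from uniform. The tuple $(z,Y,H,\mathbf 1_{\mathcal G})$ is independent of the challenge $A$. By averaging, we may fix it inside a distinguishing circuit without reducing the advantage. The rest of the game is efficient, so $|p_0-p_1|$ is negligible. In particular, the prior need not be efficiently samplable.

*Games 1 and 2.* The two values of $b$ differ by $Ez'-e$. Except with negligible probability, all error entries have magnitude at most $k$, and then $\|Ez'-e\|_\infty\le dPk$. Lemma 12 gives $|p_1-p_2|=O(d^{-N})$.

*Games 2 and 3.* We use the leftover hash lemma (Håstad et al., 1999) in the following form. If $x\in\mathbb Z_Q^{d-1}$ is independent of $S$ and has largest atom $p$, then $(S,Sx)$ is within $\frac12\sqrt{Q^kp}$ of uniform. Since $Q>2P$, distinct targets remain distinct modulo $Q$.

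Let $V=(Y,\|z\|,H)$, and define
$$g(V)=\mathbb P[\mathcal G\mid V],\qquad p(V)=\max_x\mathbb P[z=x,\ \mathcal G\mid V].$$
Conditionally on $V$ and $\mathcal G$, the outcome of game 2 depends on $z$ only through $Sz'$. Therefore
$$|p_2-p_3|\le\tfrac12\,\mathbb E\Big[g(V)\sqrt{Q^kp(V)/g(V)}\Big]\le\tfrac12\sqrt{Q^k\,\mathbb E\,p(V)}.$$
For fixed $\xi_1,\dots,\xi_k$, the norm and the sketches take $d^{O(k)}$ joint values. Each value contributes to $\mathbb E\,p(V)$ at most
$$\int\max_x\ \pi(x)L_x(Y)\,\mathbf 1[L_x(Y)\le\Lambda]\ d\Gamma(Y)\le e^{-d^c}.$$
Since $k\log d=o(d^c)$, the difference $|p_2-p_3|$ is negligible.

*Games 3 and 4.* Given an LWE challenge $(B,b)$, a distinguisher samples $S$ and $E$ and runs the game, with $(z,Y,H,\mathbf 1_{\mathcal G})$ fixed as before. Thus $|p_3-p_4|$ is negligible.

In game 4, $(A,b)$ is independent of $(z,Y,H)$, so $\hat z$ is a randomized function of $(Y,\|z\|)$. Acceptance implies $\rho(z,\hat z)\le\eta+\tau$ except with negligible probability. This proves the stated inequality with error $O(d^{-N})$. Its other terms do not depend on $N$, and $N$ was arbitrary. ∎

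*Proof of Theorem 3.* Let $\kappa=\kappa_{\pi,\rho}(\eta+\tau)$. Every target has a guess of error zero, so $\max_x\pi(x)\le\kappa$. Proposition 13 therefore applies with $\Lambda=1/\kappa'$.

The vector $(y_1,\dots,y_m)$ has law $\mu_\pm$, and $L_z(Y)$ is the value of $d\mu_\pm/d\nu$ at this vector. Markov's inequality gives $\nu(d\mu_\pm/d\nu>\Lambda)\le\kappa'$. Hence $\mathbb P[\mathcal G^{\mathsf c}]\le\mathcal B_{\kappa'}(\mu_\pm,\nu)$.

The norm $\|z\|$ takes at most $dP^2$ values. For each value $w$, changing measure to $\pi\otimes\Gamma$ gives
$$\mathbb P\big[\mathcal G,\ \rho(z,R'(Y,w))\le\eta+\tau\big]\le\Lambda\kappa=e^{-d^c}.$$
Summing over $w$ shows that the supremum in Proposition 13 is negligible. ∎

### B.2 Proof of Corollary 4

For standard normal $y$, the variable $Z=e^{-\tilde\lambda^2/2}\cosh(\tilde\lambda y)$ has mean one and variance $\cosh(\tilde\lambda^2)-1=(1+o(1))\lambda^4/2$. It also satisfies $Z\ge e^{-\tilde\lambda^2/2}$. Taylor's theorem for $x^{1+\beta}$ at $x=1$ gives
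$$\mathbb EZ^{1+\beta}\le1+\frac{\beta(1+\beta)}2e^{\tilde\lambda^2/2}\,\mathrm{Var}(Z)\le\exp\Big((1+o(1))\,\beta(1+\beta)\frac{\lambda^4}4\Big).$$
Since $m\lambda^4=T/(h\sigma^4)$, Hölder's inequality yields
$$\mathcal B_{\kappa'}(\mu_\pm,\nu)\le\exp\Big(\beta\Big[(1+o(1))\frac T{4h\sigma^4}-\frac{\log(1/\kappa')}{1+\beta}\Big]\Big).$$
Choose $c$ so that $d^c=o(\log(1/\kappa))$. Because $1-\beta<1/(1+\beta)$, the right side is $\kappa^{\Omega(1)}$, which is negligible. ∎

### B.3 Proof of Theorem 6

**The Gram matrix.** Fix the target. By (2), $X=\sigma^{-1}\delta\bar z^\top+\Xi$, where $\delta$ stacks the $\delta_t$ and $\Xi$ has independent standard normal entries. Thus
$$M:=\frac{X^\top X-mI}{\sqrt m}=J\,\bar z\bar z^\top+\bar z\zeta^\top+\zeta\bar z^\top+M_0,\tag{6}$$
where
$$J=\varphi\sqrt{\frac T{h\sigma^4}},\qquad \zeta=\frac{\Xi^\top\delta}{\sigma\sqrt m},\qquad M_0=\frac{\Xi^\top\Xi-mI}{\sqrt m}.$$
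The vector $\delta_t$ may depend on earlier noise, but it is determined before the noise of step $t$ is drawn. Conditioning one step at a time and using $\|\delta_t\|\le1$ gives, for every fixed unit vector $u$ and real $s$,
$$\mathbb E\,e^{s\langle\zeta,u\rangle}\le e^{s^2\lambda^2/2}.\tag{7}$$
We may assume $m\lambda^4\ge4\log n$, since otherwise the event in the theorem is empty. In particular, $m\to\infty$.

**The prior.** We use a standard consequence of concatenation (Forney, 1966). For every $R<1$ there is $\epsilon_0>0$ such that, at every sufficiently large length, some binary code of rate at least $R$ can be encoded, and decoded from a fraction $\epsilon_0$ of errors, in polynomial time.

Fix $R<1$ and an integer $K$ with $(1+\beta)R(1-1/K)>1$. Choose an integer $k\to\infty$ slowly enough that $k=o(\log n)$ and $2^k\log n=o(d)$. Put
$$N=\Big\lceil\frac{2\log_2n}{RkK(K-1)}\Big\rceil.$$
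Then $N\to\infty$ and $2^kN=o(d)$.

Give each stage $\lfloor d/K\rfloor$ coordinates, with the first coordinate in stage $0$. Stage $i\ge1$ contains $iN$ blocks. Their common length $b_i$ is the largest multiple of $2^k$ that fits, so $b_i\sim d/(KiN)$. A block encodes $k$ bits by one of the $2^k$ rows of a Hadamard matrix, repeated to length $b_i$. The $kiN$ bits of stage $i$ form a word of a code as above. Stage $0$ and all unused coordinates are set to one.

The stages together carry at least $RkNK(K-1)/2\ge\log_2n$ message bits. Keep any $n$ of the resulting vectors. Since $2^k\le d$, Algorithm 1 runs in polynomial time.

**One block.** Consider a block in stage $i$. Let $p$ be the restriction of the true $z$ to the earlier stages, scaled to unit length. Scale the $2^k$ patterns of the block to orthonormal vectors, and let $v_*$ be the true one. These vectors are deterministic and orthogonal to $p$. Given the correct earlier stages, the algorithm maximizes $v^\top Mp$.

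The first term of (6) contributes zero for every wrong pattern. For the true pattern we have $\langle\bar z,p\rangle^2\sim i/K$ and $\langle\bar z,v_*\rangle^2\sim1/(KiN)$. On the event $\mathcal A=\{J^2\ge4(1+\beta)\log n\}$, its contribution is positive, with square at least
$$(1-o(1))\frac{4(1+\beta)\log n}{K^2N}=(1-o(1))\,(1+\beta)R\Big(1-\frac1K\Big)\cdot2k\log2.$$
This exceeds $2k\log2$ by a constant factor.

By (7) and a union bound, with probability $1-o(1)$ the two terms involving $\zeta$ contribute $O(\lambda\sqrt k)=o(\sqrt k)$ for all patterns. Given $\Xi p$, each $v^\top M_0p=\langle\Xi v,\Xi p\rangle/\sqrt m$ is a centered Gaussian. Its variance $\|\Xi p\|^2/m$ tends to one in probability. So with probability $1-o(1)$, these terms are at most $(1+o(1))\sqrt{2k\log2}$ for all wrong patterns and at least $-k^{1/4}$ for $v_*$.

It follows that the probability that $\mathcal A$ holds and this block is decoded wrongly is $o(1)$, uniformly over blocks, targets and models.

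**All stages.** By Markov's inequality, with probability $1-o(1)$, either $\mathcal A$ fails or each of the $K-1$ stages has less than a fraction $\epsilon_0$ of wrong blocks when decoded from the true earlier stages. In the latter case, induction on $i$ shows that the codes recover every stage exactly. ∎

### B.4 Proof of Proposition 7

Let $a_1,\dots,a_m$ be the rows of $\omega W_1,\dots,\omega W_T$ modulo one. By (4), the score of a candidate $x$, divided by $C^2\sigma\sqrt T$, equals
$$\frac{\lambda\langle\bar x,\bar z\rangle}{\sqrt m}\sum_{j=1}^m\psi(\langle a_j,x\rangle)\,\psi(\langle a_j,z\rangle)+Z_x.$$
The noise term $Z_x$ is standard normal, because each clipped gradient has norm $C$ and is determined before the noise it multiplies. For $x=z$ the normalized score is $\sqrt T/\sigma+Z_z$.

By Lemma 10, at negligible cost we may bound the sums as if the $a_j$ were independent and uniform. Distinct points of $\mathcal Z$ are linearly independent integer vectors. Hence, for $x\ne z$, the pair $(\langle a_j,x\rangle,\langle a_j,z\rangle)$ is uniform on $\mathbb T^2$, and the summands are independent uniform signs. By Hoeffding's inequality, all $n-1$ sums have magnitude at most $2\sqrt{m\log n}$ with probability at least $1-2/n$.

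A union bound gives $\max_xZ_x\le\sqrt{2\log n}$ with probability $1-o(1)$. Since $\lambda\to0$, every wrong score is then at most $(1+o(1))\sqrt{2\log n}$. The true score is at least $(1-o(1))\sqrt{2(1+\beta)\log n}$ with probability $1-o(1)$. ∎

### B.5 Proof of Theorem 9

**Part 1.** For large $d$ we have $m\tilde\lambda^4\le(1-\beta)d$. For two targets $x,z$ with overlap $r=\langle\bar x,\bar z\rangle$, Gaussian integration gives
$$\mathbb E_\Gamma[L_xL_z]=\cosh(\tilde\lambda^2r)^m\le e^{(1-\beta)dr^2/2}.\tag{8}$$
Taking $x=z$ shows that $\mathbb E\,L_z(Y)\le e^{d/2}$ in the row experiment. For $\Lambda=e^{0.6d}$ we thus have $\mathbb P[\mathcal G^{\mathsf c}]\le e^{-0.1d}$. Also $\Lambda2^{-(d-1)}\le e^{-\sqrt d}$ for large $d$. Apply Proposition 13 with $\eta+\tau<\frac12$. The norm of $z$ is constant, so it suffices to show that no estimator based on $Y$ has nonvanishing correlation with $z$.

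Let $x$ be a fresh sample from the posterior given $Y$, and put $\bar L=\mathbb E_{z\sim\pi}L_z$. The triple $(x,z,Y)$ has density $L_xL_z/\bar L$ with respect to $\pi\otimes\pi\otimes\Gamma$. For every $s>0$ we have $\mathbb P[\bar L<s]\le s$. By (8),
$$\mathbb E\,r^2\le s+\frac1s\,\mathbb E_{\pi\otimes\pi}\big[r^2e^{(1-\beta)dr^2/2}\big]=s+O\Big(\frac1{sd}\Big).$$
The last step uses $\mathbb P_{\pi\otimes\pi}[\sqrt d\,|r|>w]\le2e^{-w^2/2}$. This holds because $d|r|$ is distributed as the absolute value of a sum of $d$ independent signs. Taking $s=d^{-1/2}$ gives $\mathbb E\,r^2\to0$.

Let $\Sigma=\mathbb E[\bar z\bar z^\top\mid Y]$. Then $\mathbb E\|\Sigma\|_F^2=\mathbb E\,r^2$. Every unit vector $u$ computed from $Y$ therefore satisfies $\mathbb E\langle u,\bar z\rangle^2\le\mathbb E\|\Sigma\|_F\to0$. A sign vector with error at most $\eta+\tau$ has correlation at least $1-2(\eta+\tau)>0$ with $z$. By Markov's inequality, it is found with probability $o(1)$.

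**Part 2.** Here $m/d=\vartheta^2/\lambda^4\to\infty$. By (7), $\mathbb E\|\zeta\|^2\le\lambda^2d$. So (6) gives
$$M/\sqrt d=\vartheta\,\bar z\bar z^\top+M_0/\sqrt d+o(1)$$
in operator norm, in probability.

We use three facts about the orthogonally invariant matrix $M_0/\sqrt d$ when $m/d\to\infty$.

- Its spectral distribution converges to the semicircle law on $[-2,2]$ (Bai and Yin, 1988).
- Its norm is at most $2+o(1)$. Indeed, the singular values of $\Xi$ lie within $\sqrt d+w$ of $\sqrt m$ with probability at least $1-2e^{-w^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- Adding $\vartheta\bar z\bar z^\top$, for fixed $\vartheta>1$, gives a largest eigenvalue that converges to $\vartheta+1/\vartheta$ (Benaych-Georges and Nadakuditi, 2011, Theorem 2.1).

If $\vartheta\to\infty$, testing against $\bar z$ gives the lower bound $\vartheta-o(1)$ on the largest eigenvalue. By passing to subsequences, we conclude in all cases that the top unit eigenvector $u$ of $M$ satisfies, with probability $1-o(1)$,
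$$\vartheta+1/\vartheta-o(1)\le\vartheta\langle u,\bar z\rangle^2+2+o(1).$$
Thus $|\langle u,\bar z\rangle|\ge r_0:=\beta/(2(1+\beta))$ with probability $1-o(1)$.

Multiply $u$ by a random sign, so that $\langle u,\bar z\rangle\ge r_0$ with probability $\frac12-o(1)$. Truncate the entries of $\sqrt d\,u$ to $[-2/r_0,2/r_0]$. Since $\|u\|=1$, this lowers $\frac1d\langle\sqrt d\,u,z\rangle$ by at most $r_0/2$. Scaling by $r_0/2$ then gives $v\in[-1,1]^d$ with $\langle v,z\rangle/d\ge r_0^2/4$. Output independent signs with means $v_i$. By Hoeffding's inequality, the fraction of wrong coordinates is then at most $\eta=\frac12-r_0^2/16$ with probability $1-o(1)$. ∎
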